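# The Exact Price of Learning Stepsizes from Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang, Cutkosky, and Orabona (2019) tune the stepsize of Stochastic Gradient Descent (SGD) by running an online learner on quadratic surrogate losses. Their algorithm has rate $O(\sqrt{\ln T/T})$ on smooth non-convex functions, and a linear rate under the Polyak-Łojasiewicz (PL) condition when there is no noise. We ask what it does under the PL condition with noise, and what the best learner could do. First, we find the limit law of its stepsize. The stepsize never settles, it is typically exactly zero with positive limiting probability, and the rate is no better than $T^{-1/2}$. Then, we determine the optimal trade-off over all learners, with sharp constants. For stochastic gradients bounded by $L$, the rate $T^{-\beta+o(1)}$ under the PL condition, $\frac12<\beta\le1$, costs a worst-case rate of exactly $L^2\sqrt{(2\beta-1)\ln T/T}$. With no PL requirement, the optimal worst-case rate is $L^2\sqrt{2\ln\ln T/T}$.

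## 1. Introduction

SGD minimizes a function $f$ through the update
$$x_{t+1}=x_t-\eta_tg_t,$$
where $g_t$ is an unbiased estimate of $\nabla f(x_t)$. Good stepsizes $\eta_t$ depend on the noise and on the shape of $f$, which are rarely known. For an $M$-smooth $f$, Zhuang et al. (2019) proposed to draw a second, independent gradient $g_t'$ at $x_t$, and to let an online learner choose the stepsizes from the *surrogate losses*
$$\ell_t(\eta)=\frac{M\eta^2}{2}\|g_t\|^2-\eta\langle g_t,g_t'\rangle .$$
They call this scheme SGDOL. With Follow the Regularized Leader (FTRL) as the learner, the average squared gradient norm is $O(\sqrt{\ln T/T})$. Under the PL condition, they prove a faster rate only for exact gradients.

With noise, tuned SGD converges at rate $1/T$ under the PL condition. So, it is natural to ask: *do the surrogate losses reveal enough to learn this faster rate, and at what cost?*

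We show that FTRL does not learn it, that another learner does, and that the logarithm in the worst-case bound is the unavoidable price. In fact, the constant in front of that logarithm determines which power of $T$ is attainable under the PL condition.

| Learner | Worst-case rate | Rate under PL with noise |
|---|---|---|
| FTRL (Theorem 1) | $\Theta(\sqrt{\ln T/T})$ | $T^{-1/2+o(1)}$ |
| Best in the worst case (Theorems 3, 7) | $L^2\sqrt{2\ln\ln T/T}$ | $T^{-1/2+o(1)}$ |
| Best with PL exponent $\beta\in(\frac12,1]$ (Theorems 5, 6) | $L^2\sqrt{(2\beta-1)\ln T/T}$ | $T^{-\beta+o(1)}$ |

The reason is that a squared gradient of order $T^{-1/2}$ is barely visible in $T$ inner products. A learner that reacts to weak evidence sometimes takes large steps at a minimum. A learner that waits for strong evidence sometimes sits on a slope.

Sections 2 and 3 cover related work and the setting. Section 4 analyzes FTRL, Sections 5 and 6 present the two new learners, and Section 7 proves their optimality. Section 8 discusses limitations.

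## 2. Related Work

With a stepsize tuned to the horizon, SGD has rate $O(T^{-1/2})$ (Ghadimi & Lan, 2013), which is optimal (Arjevani et al., 2023). Procedures that compare several runs approach this rate without tuning (Attia & Koren, 2024; Khaled & Jin, 2024; Zhao et al., 2026). For a single run with unknown horizon, the guarantees of AdaGrad stepsizes carry powers of $\ln T$ (Ward et al., 2019; Faw et al., 2022). Jiang et al. (2024) show that AdaGrad does lose a factor $\sqrt{\ln T}$ in the squared gradient norm. Theorem 3 has $\sqrt{\ln\ln T}$ in its place.

Under the PL condition, Karimi et al. (2016) obtain the rate $1/T$ when the PL constant is known. Exponential stepsizes avoid this knowledge (Li et al., 2021), but they use the horizon and their fast rate concerns the final iterate. Polynomially decaying stepsizes (Bach & Moulines, 2011) need no horizon, but their worst-case guarantee loses a power of $T$ when they decay faster than $t^{-1/2}$. Online learning of stepsizes has also been extended to matrices (Zhang et al., 2026). We are not aware of an earlier limit law for SGDOL, or of lower bounds that cover all its learners.

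Several of our tools are classical.

- The learners are exponential weights for exp-concave losses (Hazan et al., 2007). Priors giving iterated logarithms go back to Robbins & Siegmund (1970), and Koolen & van Erven (2015) use them for learning rates.
- The function $\psi$ of Section 5 comes from empirical Bernstein bounds (Howard et al., 2021). The rescaling for an unknown range is due to Cutkosky (2019).
- The changes of measure follow Farrell (1964) and Brown & Low (1996).
- Noise in fresh orthogonal directions appears in the lower bounds of Drori & Shamir (2020).
- The balance between gradient and stepsize in Section 4 is known for constant stepsizes (Yaida, 2019).

## 3. Definitions and Assumptions

We write
$$a_t=\langle g_t,g_t'\rangle,\quad b_t=\|g_t\|^2,\quad F_t=f(x_t)-f^\star,\quad G_t=\|\nabla f(x_t)\|^2,\quad A_T=\sum_{t=1}^TG_t,$$
where $f^\star=\inf f>-\infty$. Also, $z_\pm=\max\{\pm z,0\}$.

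A *learner* is a possibly randomized rule that maps $\ell_1,\dots,\ell_{t-1}$ to $\eta_t\in[0,2/M]$, the interval used by Zhuang et al. It is told neither the horizon nor the dimension. We denote by $\mathbb E_t$ the expectation given the past, including $\eta_t$. The law of the noise may depend on this past. The first five assumptions are numbered as in Zhuang et al.

**H1:** Given the past, $g_t$ and $g_t'$ are independent with mean $\nabla f(x_t)$.

**H2:** The variance $\sigma_t^2=\mathbb E_t\|g_t-\nabla f(x_t)\|^2$ is finite.

**H3:** $\|g_t\|\le L$ and $\|g_t'\|\le L$ in every round.

**H4:** $\nabla f$ is $M$-Lipschitz.

**H5:** (PL) For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

We assume H1–H4 throughout. They give $\mathbb E_ta_t=G_t$, $\mathbb E_tb_t=G_t+\sigma_t^2$, $G_t\le2MF_t$, and the surrogate inequality
$$\mathbb E_tF_{t+1}\le F_t+\mathbb E_t\ell_t(\eta_t).\tag{1}$$

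The error of SGDOL is $\mathbb E[A_T]/T$, the expected squared gradient norm at a uniformly random iterate. Fix $M,L,\Delta>0$. The *worst-case rate* $\mathcal R_T$ of a learner is the supremum of this error over all instances, in any dimension, with $F_1\le\Delta$. A learner has *PL exponent $\beta$* if its error is at most $T^{-\beta+o(1)}$ on each such instance that also satisfies H5. Here the $o(1)$ may depend on the instance.

Replacing $f(x)$ by $(M/L^2)f(Lx/M)$ reduces every statement to the case $M=L=1$. We use this normalization in all lemmas and proofs outside Section 5.

## 4. The Stepsizes of FTRL

For $\alpha>0$, let $S_t=\alpha+\sum_{i\le t}a_i$ and $Q_t=\alpha+\sum_{i\le t}b_i$. The FTRL learner of Zhuang et al. is
$$\eta_{t+1}=\frac1M\min\left\{\frac{(S_t)_+}{Q_t},\,2\right\}.$$
Their Theorem 4 implies that, for fixed $M,L,\Delta,\alpha$,
$$\mathbb E[A_T]=O(\sqrt{T\ln T}).\tag{2}$$
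In this section only, we add the following assumption.

**H6:** $f$ has a unique minimizer $x^\star$, and its Hessian exists and is Lipschitz near $x^\star$. The noise vectors $\xi_t=g_t-\nabla f(x_t)$ and $\xi_t'=g_t'-\nabla f(x_t)$ are all i.i.d., with covariance $\Sigma\ne0$.

Set $\mathbf H=\nabla^2f(x^\star)$, $\sigma^2=\operatorname{tr}\Sigma$, $v=\sqrt{\operatorname{tr}(\Sigma^2)}$, and
$$\theta=\frac{\operatorname{tr}(\mathbf H\Sigma)}{M\sigma^2}.$$
H5 implies $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ (Karimi et al., 2016), so $\theta\in(0,1]$.

**Theorem 1.** *Assume H1–H6 and use FTRL. Then $F_t\le t^{-1/2+o(1)}$ almost surely, and $\liminf_T\mathbb E[A_T]/\sqrt T>0$. Moreover:*

*(a) If $\theta<1$, then $\sqrt t\,\eta_t$ converges in law to $\frac{v}{M\sigma^2}Z_+$, where $Z$ has density proportional to $\exp(-(z^2-\theta z_+^2)/2)$, and*
$$\mathbb P(\eta_t=0)\to\frac{\sqrt{1-\theta}}{1+\sqrt{1-\theta}}.$$

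*(b) If $\theta=1$, then $M\sigma^2\sqrt{t/\ln t}\,\eta_t$ and $A_t/\sqrt{t\ln t}$ both converge in law to $v|N|$, where $N$ is standard normal.*

Two observations are in order. When the noise lies mostly in flat directions, $\theta$ is small, and the algorithm stands still with probability close to one half.

Also, the logarithm in (2) is attained on the simplest example. Take $f(x)=Mx^2/2$, $x_1=0$, and noise $\pm\sigma$. If $|Mx_t|\le\sigma$, then $b_t-a_t=g_t(\xi_t-\xi_t')\ge0$. By induction, $\eta_t\le1/M$ and $|Mx_t|\le\sigma$ for all $t$. So H3 holds with $L=2\sigma$, and (b) with Fatou's lemma shows that FTRL has $\mathcal R_T=\Theta(\sqrt{\ln T/T})$.

The proof uses the following lemma, which we will need again in Section 6.

**Lemma 2.** *Assume H5. There is $C=C(\mu)$ such that, for every learner and every $t\ge2$, with probability at least $1-t^{-2}$, all $s\le t$ satisfy*
$$F_t\le F_s\exp\Big(-\min\{\mu,\tfrac12\}\sum_{i=s}^{t-1}\eta_i\Big)+C\max\{t^{-2},\eta_s,\dots,\eta_{t-1}\}\ln t .$$

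*Proof.* We may assume $\mu\le\frac12$, so that $\mu\eta_i\le1$. Fix $s$ and $h>0$, and let $Y_i=F_i-F_s\prod_{j=s}^{i-1}(1-\mu\eta_j)$. With $\zeta_i=\langle\nabla f(x_i),g_i\rangle-G_i$, smoothness and H5 give
$$Y_{i+1}\le(1-\mu\eta_i)Y_i-\tfrac12\eta_iG_i-\eta_i\zeta_i+\tfrac12\eta_i^2 .$$
The variable $\zeta_i$ is centered and lies in an interval of length $2\sqrt{G_i}$. Hence, if $\eta_i\le h$, Hoeffding's lemma yields
$$\mathbb E_ie^{Y_{i+1}/h}\le\exp\Big((1-\mu\eta_i)\frac{Y_i}h+\mu\eta_i\cdot\frac1{2\mu}\Big)\le e^{Y_i/h}+e^{1/(2\mu)}.$$
Since $Y_s=0$, we get $\mathbb E[e^{Y_t/h};\ \eta_s,\dots,\eta_{t-1}\le h]\le te^{1/(2\mu)}$. Apply Markov's inequality at level $Y_t/h=1/(2\mu)+6\ln t$. A union bound over the at most $t^3$ pairs $(s,h)$, with $h\in[t^{-2},2]$ a power of two, concludes the proof. ∎

*Proof of Theorem 1.* Write $O^*(t^p)$ for a quantity that is almost surely $O(t^{p+\epsilon})$ for every $\epsilon>0$.

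We use one martingale fact repeatedly. If martingale differences $d_i$ have predictable bounds of size $O^*(i^{-p})$, then
$$\sum_{i=t}^{t+n-1}d_i=\sqrt n\,O^*(t^{-p})\quad\text{uniformly in }n\le t.$$
To see this, discard the terms whose bound exceeds $i^{-p+\epsilon}$, of which there are finitely many, and apply Azuma's inequality and Borel–Cantelli. For $p\le\frac12$, summing over dyadic intervals gives $\sum_{i\le t}d_i=O^*(t^{1/2-p})$.

*Step 1: rough bounds.* By (2), Markov's inequality along powers of two, and monotonicity, $A_t=O^*(t^{1/2})$. Therefore $S_t=O^*(t^{1/2})$, $Q_t=\sigma^2t+O^*(t^{1/2})$, and
$$\eta_{t+1}=\frac{(S_t)_+}{\sigma^2t}+O^*(t^{-1})=O^*(t^{-1/2}).\tag{3}$$
Some $s\in[t/2,t]$ has $G_s=O^*(t^{-1/2})$. Lemma 2 holds for all large $t$ almost surely, and applying it with this $s$ gives $F_t,G_t=O^*(t^{-1/2})$. So $S$ varies by $O^*(t^{3/8})$ over $t^{3/4}$ rounds, and
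$$\max_{0\le n\le t^{3/4}}|\eta_{t+n}-\eta_t|=O^*(t^{-5/8}).\tag{4}$$

Next, $a_i=G_i+\langle\nabla f(x_i),\xi_i+\xi_i'\rangle+\langle\xi_i,\xi_i'\rangle$. The last terms are i.i.d., bounded and centered, with variance $v^2$. By Komlós et al. (1976), on an enlarged probability space their partial sums are $vB_t+O(\ln t)$ almost surely, for a Brownian motion $B$. Thus
$$S_t=A_t+vB_t+O^*(t^{1/4}).\tag{5}$$

*Step 2: a small stepsize implies a small gradient.* We claim that $G_t=O^*(t^{-9/16})$ on the rounds with $\eta_t<t^{-9/16}$.

The reflection principle gives $\mathbb P(\max_{[0,t]}B\le t^{0.495})=O(t^{-0.005})$. By Borel–Cantelli along powers of two and (5), for all large $t$ some $j\le t-2$ has $S_j\ge t^{0.49}$. By Step 1, this $j$ is at least $t^{0.97}$, and $\eta_{j+1}\ge t^{-9/16}$.

So the last round $u<t$ with $\eta_u\ge t^{-9/16}$ satisfies $u\ge t^{0.97}$. Let $s=u-\lfloor u^{3/4}/2\rfloor$. By (4), all stepsizes in $[s,u+1]$ are within a factor two of $t^{-9/16}$. Hence the stepsizes in $[s,t)$ are at most $2t^{-9/16}$ and sum to at least $t^{0.1}$. Since $F_s\le1/(2\mu)$, Lemma 2 proves the claim.

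*Step 3: the gradient follows the stepsize.* Let $\tau=\operatorname{tr}(\mathbf H\Sigma)/2$. For a block $I=[t,t+\lfloor t^{3/4}\rfloor)$, we show that
$$\sum_{i\in I}(G_i-\tau\eta_i)=O^*(t^{3/16}).\tag{6}$$
If $\eta_t<\frac12t^{-9/16}$, this follows from (4) and Step 2.

Otherwise, use $\|x_i-x^\star\|=O^*(i^{-1/4})$ and Taylor's formula to get
$$F_{i+1}-F_i=-\eta_i(G_i-\tau\eta_i)+d_i+O^*(i^{-5/4}).$$
Here $d_i=-\eta_i\langle\nabla f(x_i),\xi_i\rangle+\eta_i^2(\frac12\xi_i^\top\mathbf H\xi_i-\tau)$ is a martingale difference with a predictable bound $O^*(i^{-3/4})$. Summing over the block gives
$$\sum_{i\in I}\eta_i(G_i-\tau\eta_i)=O^*(t^{-3/8}).$$
By (4), replacing the outer factor $\eta_i$ with $\eta_t$ changes this sum by $O^*(t^{3/4-5/8-1/2})=O^*(t^{-3/8})$. Dividing by $\eta_t$ proves (6).

There are $O(T^{1/4})$ consecutive blocks up to time $T$, and an incomplete block contributes $O^*(T^{1/4})$. So, writing $S_t=S_{\lfloor t\rfloor}$ for real $t$, (3) and (6) give
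$$A_T=\frac\theta2\int_1^T\frac{(S_t)_+}t\,dt+O^*(T^{7/16}).\tag{7}$$
In particular, (5) yields $A_T\ge\frac{\theta v}2\int_1^T(B_t)_+\,dt/t-o(\sqrt T)$. Brownian scaling and Fatou's lemma give $\liminf\mathbb E[A_T]/\sqrt T>0$.

*Step 4: the limit.* Let $Y$ solve $Y_T=B_T+\frac\theta2\int_1^T(Y_t)_+\,dt/t$. By (5), (7) and Grönwall's inequality, almost surely
$$|S_T-vY_T|=O\Big(T^{0.44}+T^{\theta/2}\int_1^Tt^{-0.56-\theta/2}\,dt\Big).$$
This is $o(\sqrt T)$ if $\theta<1$, and $O(\sqrt T)$ if $\theta=1$. The process $Z_s=e^{-s/2}Y_{e^s}$ satisfies
$$dZ=-\tfrac12(Z-\theta Z_+)\,ds+dW$$
for a Brownian motion $W$.

If $\theta<1$, the density in (a) is invariant for this equation. Any two solutions driven by the same $W$ approach each other exponentially fast, so $Z_s$ converges to that law. Now (a) follows from (3) and the fact that $\eta_{t+1}=0$ exactly when $S_t\le0$.

If $\theta=1$, then $Z_+=(Z_0+W+Z_-)+\frac12\int Z_-$, and the integral grows only when $Z_+=0$. So $Z_+$ is the Skorokhod reflection of $Z_0+W+Z_-$. Since $Y\ge B$, the law of the iterated logarithm gives $\sup_{[0,s]}Z_-=O(\sqrt{\ln s})$. The reflection map is Lipschitz in the supremum norm, hence
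$$Z_s=W_s-\min_{[0,s]}W+O(\sqrt{\ln s}).$$
The main term has the law of $\sqrt s\,|N|$. Taking $s=\ln t$ and using (3) and (5) gives (b). ∎

## 5. Adaptive Stepsizes with Exponential Weights

FTRL follows every fluctuation of $S_t$. A prior concentrated near zero makes the learner more cautious. For $u\in[0,\frac12]$, define
$$\psi(u)=-u-\ln(1-u),\qquad r_t(u)=ua_t-\psi(u)b_t .$$
Since $\frac{u^2}2\le\psi(u)\le\frac{u^2}{2(1-u)}$, we have $r_t(u)\le-M\ell_t(u/M)$. Let $\pi$ be the probability measure on $(0,\frac12]$ with density
$$\frac1{u\,w(u)\ln^2w(u)},\qquad w(u)=e+\ln\frac1{2u}.$$

> **Algorithm 1.** Input: $M$ and $\alpha>0$. Set $D_0=\alpha$ and $\Gamma_0\equiv0$. In round $t$:
> 1. Let $u_t$ be the mean of the distribution proportional to $e^{\Gamma_{t-1}(u)/D_{t-1}}\pi(du)$, and play $\eta_t=u_t/M$.
> 2. Set $D_t=\max\{D_{t-1},\,b_t,\,a_t^2/b_t\}$, with $0/0=0$.
> 3. Set $\Gamma_t=\Gamma_{t-1}+\rho_tr_t$, where $\rho_t=D_{t-1}/D_t$.

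**Theorem 3.** *Let $\Lambda=\ln(e+1+\ln T)$ and $C_T=MF_1+\max\{\alpha,L^2\}(\Lambda+3\ln\Lambda+2)$. For every $T$, Algorithm 1 satisfies*
$$\frac{\mathbb E[A_T]}T\le\frac{14\,C_T}T+\frac{e^{1/\Lambda}}T\sqrt{2C_T\sum_{t=1}^T\mathbb E[\sigma_t^2]}.$$
*In particular, if $\alpha\le L^2$, then $\mathcal R_T\le(1+o(1))L^2\sqrt{2\ln\ln T/T}$.*

This is the noise-adaptive guarantee of FTRL, from the same inputs, with $\ln\ln T$ in place of $\ln T$. The linear rate under H5 with exact gradients is also retained. Indeed, $a_t=b_t$ makes each $r_t$ nondecreasing, so $u_t$ stays between the mean of $\pi$ and $\frac12$.

The choice of $\psi$ is explained by the next lemma.

**Lemma 4.** *If $0\le b\le D$ and $a^2\le Db$, then $\exp((ua-\psi(u)b)/D)$ is concave in $u\in[0,\frac12]$.*

*Proof.* For $r(u)=ua-\psi(u)b$, we have $|r'|\le\sqrt{Db}/(1-u)$ and $r''=-b/(1-u)^2$. So $(r')^2+Dr''\le0$. ∎

*Proof of Theorem 3.* Let $\Psi_t=D_t\ln\int e^{\Gamma_t/D_t}d\pi$. For fixed $\Gamma_t$, this expression is nonincreasing in $D_t$. Lemma 4 applies to $(\rho_ta_t,\rho_tb_t,D_{t-1})$, so Jensen's inequality gives
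$$\Psi_t\le\Psi_{t-1}+\rho_tr_t(u_t).$$
For any interval $I$, Jensen's inequality also gives
$$\Psi_T\ge\frac1{\pi(I)}\int_I\Gamma_T\,d\pi-D_T\ln\frac1{\pi(I)}.$$
Since $|r_t|\le D_t$, removing the factors $\rho_t$ costs at most $\sum_t(D_t-D_{t-1})\le D_T$ in each of the two bounds. Also, $D_T\le\max\{\alpha,L^2\}$.

Take $u\in[\frac1{2T},\frac12]$ and $I=[e^{-1/\Lambda}u,u]$. On $I$ we have $w\le e^\Lambda$, so $\pi(I)\ge e^{-\Lambda}\Lambda^{-3}$. By (1), $\mathbb E\sum_tr_t(u_t)\le MF_1$. With $A=\mathbb E[A_T]$, $V=\sum_t\mathbb E[\sigma_t^2]$ and $q=e^{1/\Lambda}$, we obtain
$$\frac{uA}q\le C_T+\frac{u^2}{2(1-u)}(A+V).$$
If $A+V>2C_T$, choose $u/(1-u)=\sqrt{2C_T/(A+V)}$. This $u$ is admissible because $A+V\le L^2T$, and it gives
$$A\le qC_T+q\sqrt{2C_T(A+V)}.$$
The same inequality is trivial if $A+V\le2C_T$. Solving it for $A$ yields $A\le(2q+2q^2)C_T+q\sqrt{2C_TV}$, and $2q+2q^2\le14$. ∎

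## 6. Adapting to the Polyak-Łojasiewicz Condition

To converge faster than $T^{-1/2}$ near a minimum, the learner must rarely use stepsizes of order $T^{-1/2}$. We therefore put almost all the prior mass at zero, restart occasionally, and add a small deterministic stepsize. We state the learner for $M=L=1$.

> **Algorithm 2.** Input: $\beta\in(\frac12,1]$. Draw $\omega$ uniformly from $[0,1]$, and assign round $t$ to epoch $\lfloor\sqrt{\ln t}+\omega\rfloor$. For epoch $k$, define the measure
> $$\nu_k(du)=e^{-(\beta-1/2)k^2}\frac{du}u\quad\text{on}\quad J_k=\big[e^{-(k+2)^2/2},e^{-(k-2)^2/2}\big]\cap(0,\tfrac12].$$
> In a round $t$ of epoch $k$:
> 1. Let $\Gamma$ be the sum of the functions $r_s$ over the earlier rounds of this epoch.
> 2. Set $\Phi_t=\ln(1+\int e^\Gamma d\nu_k)$ and $u_t=e^{-\Phi_t}\int ue^{\Gamma(u)}\nu_k(du)$.
> 3. Play $\eta_t=(u_t+\epsilon_t)/2$, where $\epsilon_t=\min\{1,t^{-\beta}\ln^2(t+1)\}$.

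**Theorem 5.** *Algorithm 2 satisfies*
$$\mathcal R_T\le(1+o(1))L^2\sqrt{(2\beta-1)\ln T/T}.$$
*Under H5, it also satisfies $\mathbb E[F_t]\le t^{-\beta+o(1)}$. In particular, it has PL exponent $\beta$.*

For $\beta=1$, the last iterate converges at rate $t^{-1+o(1)}$ without knowledge of $\mu$ or the horizon. The worst-case rate has the same order as that of FTRL.

*Proof.* We condition on $\omega$. All $o(1)$ terms are uniform in $\omega$.

Let $\Phi_t^+$ be the value of $\Phi_t$ after adding $r_t$ to $\Gamma$, so that $\Phi_{t+1}=\Phi_t^+$ within an epoch. The number $u_t$ is the mean of the distribution proportional to $e^\Gamma(\delta_0+\nu_k)$. Hence Lemma 4 gives $\Phi_t^+\le\Phi_t-\ell_t(u_t)$. By convexity, $2\ell_t(\eta_t)\le\ell_t(u_t)+\ell_t(\epsilon_t)$. Combining these with (1),
$$\mathbb E_t[2F_{t+1}+\Phi_t^+]\le2F_t+\Phi_t+\epsilon_t^2/2.\tag{8}$$

*The worst case.* Starting epoch $k$ increases $\Phi$ by at most $\nu_k(J_k)\le4ke^{-(\beta-1/2)k^2}$. These masses and the $\epsilon_t^2$ are summable, so (8) gives $\mathbb E\Phi_T^+\le2\Delta+O(1)$.

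Let $T$ be in epoch $k$, and let $A$ be the expected sum of $G_t$ over the rounds $t\le T$ of that epoch. Put $u=\sqrt{(2\beta-1)\ln T/T}$. For large $k$, the interval $[e^{-1/k}u,u]$ lies in $J_k$. Restricting the integral in $\Phi_T^+$ to this interval and applying Jensen's inequality,
$$e^{-1/k}uA-\psi(u)T\le(\beta-\tfrac12)k^2+\ln k+2\Delta+O(1).$$
Since $k^2\sim\ln T$, we get $A\le(1+o(1))\sqrt{(2\beta-1)T\ln T}$.

The same bound applies at the end of each earlier epoch. These endpoints grow at least geometrically, so the earlier epochs contribute $O(1+\sqrt{T'\ln T})$, where $T'$ is the last of their rounds. The fractional part $\omega'$ of $\sqrt{\ln T}+\omega$ is uniform, and $\ln(T/T')\ge\omega'\sqrt{\ln T}$. Thus $\mathbb E_\omega\sqrt{T'/T}\le2/\sqrt{\ln T}$, and the earlier epochs are negligible.

*The PL case.* We have $F_s\le1/(2\mu)$ and $\sum_{t/2\le i<t}\eta_i=\Omega(\ln^2t)$. So Lemma 2 gives
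$$\mathbb E[F_t]\le C\ln t\cdot\mathbb E\max_{t/2\le i<t}\eta_i+O(t^{-2}\ln t).\tag{9}$$
Moreover,
$$u_t\le(\max J_k)(1-e^{-\Phi_t})\le t^{-1/2+o(1)}\min\{1,\Phi_t\}.\tag{10}$$
These two bounds already give $\mathbb E[F_t]\le t^{-1/2+o(1)}$.

Now consider an epoch starting at round $n$. All its rounds are of order $n^{1+o(1)}$. By (8),
$$X_t=2F_t+\Phi_t+\tfrac12\sum_{i\ge t}\epsilon_i^2$$
is a nonnegative supermartingale within the epoch. Its initial mean is
$$m\le n^{o(1)}\big(n^{-1/2}+n^{1/2-\beta}+n^{1-2\beta}\big)=n^{1/2-\beta+o(1)}.$$
Integrating the maximal inequality $\mathbb P(\max_tX_t\ge z)\le m/z$ over $z\in(0,1)$ gives, for large $n$,
$$\mathbb E\max_t\min\{1,\Phi_t\}\le m\big(1+\ln(1/m)\big)\le n^{1/2-\beta+o(1)}.$$
For large $t$, the interval $[t/2,t]$ meets at most two epochs. Hence (9) and (10) give $\mathbb E[F_t]\le t^{-\beta+o(1)}$. Summing $G_t\le2F_t$ gives the PL exponent. ∎

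## 7. Lower Bounds

We now show that neither constant can be improved, even by a learner that knows $M$, $L$ and $\Delta$.

**Theorem 6.** *Every learner with PL exponent $\beta\in(\frac12,1]$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\sqrt{\ln T/T}}\ge L^2\sqrt{2\beta-1}.$$

**Theorem 7.** *Every learner satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt{\ln\ln T/T}}\ge\sqrt2\,L^2.$$
*If the learner uses only the norms $\|g_t\|$, the left-hand side is infinite.*

The last statement shows that the inner products are needed for the rate of Theorem 3. No fixed schedule or rule based on past gradient norms attains it.

Both proofs hide a small slope in an additional coordinate. Start from a *base instance* $f_0$ with initial gap at most $\Delta/2$, whose stochastic gradients have squared norm at most $\delta<1$. Add a coordinate $y$, initially zero. In this coordinate, each stochastic gradient is an independent random sign times $\sqrt{1-\delta}$.

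Let $\mathbb P_\gamma$ be the law of the run when the signs have mean $-\sqrt\gamma$. This corresponds to the objective $f_0-\sqrt{(1-\delta)\gamma}\,y$.

**Lemma 8.** *Consider a sequence of pairs $(T,\gamma)$ with $\gamma\to0$.*

*(a) For fixed $p>1$ and any event $\mathcal E$ determined by $\eta_1,\dots,\eta_T$,*
$$\mathbb P_\gamma(\mathcal E)\le\mathbb P_0(\mathcal E)^{1-1/p}e^{(1+o(1))(p-1)\gamma^2T/2},\qquad|\mathbb P_\gamma(\mathcal E)-\mathbb P_0(\mathcal E)|\le\sqrt{e^{\gamma^2T}-1}.$$

*(b) If $\gamma\sum_{t\le T}\eta_t\to0$ in $\mathbb P_\gamma$-probability, then $\mathcal R_T\ge(1-\delta-o(1))\gamma$.*

*Proof.* (a) The two signs of round $t$ enter $\ell_t$ only through their product $c_t$. The $c_t$ are i.i.d. signs with mean $\gamma$. So the joint law of the learner's randomness, the run on the base instance, and the $c_t$ has likelihood ratio $\prod_{t\le T}(1+\gamma c_t)$. We have
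$$\mathbb E_0(1+\gamma c_t)^p=1+p(p-1)\gamma^2/2+O(\gamma^4),$$
with no remainder when $p=2$. The two claims follow from Hölder's inequality and Cauchy–Schwarz.

(b) The process $\sqrt\gamma\,y_t$ has total drift at most $\gamma\sum_t\eta_t$. Its martingale part has predictable variation at most $\gamma\sum_t\eta_t^2\le2\gamma\sum_t\eta_t$. By stopping and Doob's inequality, $\max_{t\le T}\sqrt\gamma\,|y_t|\to0$ in probability.

Now modify the objective beyond $\sqrt\gamma\,y=\Delta/4$, letting its $y$-derivative rise to zero at unit rate. Adjust the mean of the signs accordingly. The result is $1$-smooth and has initial gap at most $3\Delta/4+\gamma/2\le\Delta$. With probability tending to one, the run never reaches the modified region, and then $G_t\ge(1-\delta)\gamma$ for all $t\le T$. ∎

*Proof of Theorem 6.* Fix a small $\delta>0$. Take $f_0(x)=\|x\|^2/8$ on $\mathbb R^2$, with stochastic gradient
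$$\nabla f_0(x)\pm\sqrt{\delta-\|\nabla f_0(x)\|^2}\;e(x),$$
where $e(x)$ is a unit vector orthogonal to $x$ and the sign is fair. Let $q_t=\|\nabla f_0(x_t)\|^2/\delta$, and start at $q_1=\frac12$, so that the initial gap is $\delta$. With $h_t=\eta_t/4\le\frac12$, whatever the sign,
$$q_{t+1}=q_t(1-2h_t)+h_t^2 .$$
It follows that $q_t(1-q_t)\le q_{t+1}\le\frac12$. In particular, the oracle is well defined along the run.

If $h_t\ge4q_t$, then $q_{t+1}\ge q_t(1+2h_t)\ge q_te^{h_t}$. Otherwise, $q_{t+1}\ge q_te^{-2q_t}$. In both cases, $\ln(q_{t+1}/q_t)\ge h_t-6q_t$. Summing and using $q_{T+1}\le q_1$, we get under $\mathbb P_0$
$$\sum_{t\le T}\eta_t\le24A_T/\delta .$$
The instance under $\mathbb P_0$ satisfies H5. By Markov's inequality, the event $\mathcal E=\{\sum_{t\le T}\eta_t\ge\sqrt T/\ln T\}$ has $\mathbb P_0(\mathcal E)\le T^{1/2-\beta+o(1)}$.

Take $\gamma=c\sqrt{\ln T/T}$ with $c^2<2\beta-1$, and choose $1<p<(2\beta-1)/c^2$. Lemma 8(a) gives $\mathbb P_\gamma(\mathcal E)\to0$. Then Lemma 8(b) gives $\mathcal R_T\ge(1-\delta-o(1))\gamma$. Let $\delta\downarrow0$ and $c\uparrow\sqrt{2\beta-1}$. ∎

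This proof uses only three dimensions and works at each horizon separately. So Theorem 6 also holds for learners that know $T$.

Without a PL requirement, we need another way to penalize unnecessary steps. The next lemma uses them to raise the function value while the observed gradient stays negligible. The accumulated height then supports a long slope. Its instance has dimension growing with $T$, and its noise direction depends on $\eta_t$.

From now on the base instance is trivial and $\delta=0$. Under $\mathbb P_0$, the learner therefore sees $b_t=1$ and fair signs $a_t$.

**Lemma 9.** *There is an absolute constant $c_1>0$ such that, for every learner, $n\ge2$, $K\ge1$ and $T=n^6$,*
$$\mathcal R_T\ge c_1\sqrt{K/T}\,\Big(\mathbb P_0\Big(\sum_{t\le n}\eta_t^2\ge K\Big)-2n^{-1/4}\Big).$$

*Proof.* We may assume $K\le4n$, since otherwise the probability is zero.

*The objective.* Let $\phi$ be the even, $1$-smooth function equal to $z^2/2$ on $[0,1]$, to $1-(2-z)^2/2$ on $[1,2]$, and to $1$ beyond. Introduce a coordinate $x_{t,\rho}$ for each $t\le T$ and each power of two $\rho\in[\frac1{8T},\frac12]$. Set
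$$U(x)=\sum_{t,\rho}\rho^2\phi(x_{t,\rho}/\rho).$$
This function is nonnegative and $1$-smooth, so $\|\nabla U\|^2\le2U$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero below $\frac12$ and one above $1$. Fix a smooth $\zeta$ supported in $[-1,1]$, with $|\zeta|,|\zeta'|\le1$ and $\zeta(z)=z$ for $|z|\le\frac14$. With $\kappa^2=2^{-8}\sqrt{K/T}$, define
$$\Xi(U,w)=\chi(128U/K)\,U\,\zeta(w/U),\qquad f(x,y)=c_0\big[U(x)-\Xi(U(x),\kappa y)\big].$$
The function $\Xi$ vanishes unless $U\ge K/256\ge\kappa^2$. Its first derivatives are $O(1)$ and its second derivatives are $O(1/U)$. By the chain rule and $\|\nabla U\|^2\le2U$, the function $f$ is $1$-smooth for an absolute constant $c_0\in(0,1]$.

Also $f\ge0=f(0)$, and we start at the origin. We add one dummy coordinate, on which $f$ does not depend.

*The oracle.* If $\eta_t\ge1/T$, let $e_t$ be the direction of the coordinate $x_{t,\rho}$ with $\rho\in(\eta_t/8,\eta_t/4]$. Otherwise, let $e_t$ be the dummy direction. Each of the two gradients is drawn independently as follows, with fair signs.

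- For $t\le n$, it is $\nabla f/\sqrt{G_t}$ with probability $\sqrt{G_t}$, and $\pm e_t$ otherwise.
- For $t>n$, it is $\nabla f\pm\sqrt{1-G_t}\,e_t$.

By induction, every coordinate $x_{t,\rho}$ of every iterate is zero or has magnitude at least $2\rho$. So $\nabla U=0$ along the run, $\nabla f$ points along the $y$-axis, and $\sqrt{G_t}\le\kappa\le n^{-5/4}$. The oracle is unbiased and returns unit vectors. Each update that uses $e_t$ increases $U$ by at least $(\eta_t^2-T^{-2})/64$.

*The run.* Except with probability $2n^{-1/4}$, all gradients in the first $n$ rounds are $\pm e_t$, and the feedback agrees with a run under $\mathbb P_0$. Suppose this happens and $\sum_{t\le n}\eta_t^2\ge K$. Then $y_{n+1}=0$, and the value of $U$ at any round $n<t\le T$ satisfies
$$U_t\ge\frac K{128}+\frac1{64}\sum_{n<s<t}\eta_s^2 .$$
On the other hand,
$$\kappa|y_t|\le\kappa^2\sum_{n<s<t}\eta_s\le\frac1{256}\sum_{n<s<t}\eta_s^2+64\kappa^4T\le\frac{U_t}4 .$$
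So $\chi=\zeta'=1$ at these iterates, and $G_t=c_0^2\kappa^2$ for all $n<t\le T$. ∎

*Proof of Theorem 7.* We may assume $\mathcal R_T=O(\sqrt{\ln\ln T/T})$. For large $n$, set
$$K=\ln^2n,\qquad T_j=n^j,\qquad V_j=\sum_{t\le T_j}\eta_t^2\qquad(0\le j\le n).$$
Lemma 9, with $T_n$ in place of $n$, gives $\mathbb P_0(V_n\ge K)=O(\sqrt{\ln n/K})\to0$.

Consider the events
$$\mathcal E_j=\{V_{j-1}<K,\ V_j-V_{j-1}\ge1/K\},\qquad1\le j\le n.$$
At most $K^2+1$ of them occur on any run. So some $j=j(n)$ has $\mathbb P_0(\mathcal E_j)\le(K^2+1)/n$.

Fix $c<1$, and take $\gamma=c\sqrt{2\ln n/T_j}$ and $1<p<1/c^2$. The first bound of Lemma 8(a) gives
$$\mathbb P_\gamma(\mathcal E_j)\le n^{(p-1)(c^2-1/p)+o(1)}\to0 .$$
Since $\gamma^2T_{j-1}\to0$, the second bound gives $\mathbb P_\gamma(V_{j-1}\ge K)\to0$. Outside these two events, Cauchy–Schwarz yields
$$\gamma\sum_{t\le T_j}\eta_t\le\gamma\sqrt{T_{j-1}K}+\gamma\sqrt{T_j/K}\to0 .$$
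By Lemma 8(b), $\mathcal R_{T_j}\ge(1-o(1))\gamma$. We have $T_j\ge n$ and $\ln\ln T_j\le(1+o(1))\ln n$, so letting $c\uparrow1$ proves the first claim.

If the learner uses only $b_t$, its stepsizes have the same law under $\mathbb P_\gamma$ and $\mathbb P_0$. The argument then works for every $c>0$, which proves the second claim. ∎

## 8. Conclusions and Future Work

We have determined, up to a factor $1+o(1)$, the worst-case rate that can be learned from the surrogate losses for each PL exponent in $[\frac12,1]$. FTRL is suboptimal in both directions. Its logarithm can be reduced to an iterated logarithm, or kept in exchange for a rate of $T^{-1+o(1)}$ under the PL condition.

The lower bounds concern the SGDOL protocol. They do not cover methods that reset the iterate, enlarge the minibatch, or read the gradient vectors when choosing the stepsize. Also, Algorithm 2 needs $L$, its guarantee is asymptotic, and we have not shown that it adapts to the noise level as Algorithm 1 does. A single learner with all these properties would be desirable. It also remains open whether Theorem 7 holds in a fixed dimension with a noise law that depends only on the current point.

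## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Attia, A., Koren, T. How free is parameter-free stochastic optimization? *ICML*, 2024.
- Bach, F., Moulines, E. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
- Brown, L., Low, M. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
- Cutkosky, A. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- Drori, Y., Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Farrell, R. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- Faw, M., Tziotis, I., Caramanis, C., Mokhtari, A., Shakkottai, S., Ward, R. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.
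- Ghadimi, S., Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Hazan, E., Agarwal, A., Kale, S. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
- Howard, S., Ramdas, A., McAuliffe, J., Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
- Jiang, R., Maladkar, D., Mokhtari, A. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592, 2024.
- Karimi, H., Nutini, J., Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.
- Khaled, A., Jin, C. Tuning-free stochastic optimization. *ICML*, 2024.
- Komlós, J., Major, P., Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 1976.
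- Koolen, W., van Erven, T. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- Li, X., Zhuang, Z., Orabona, F. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.
- Robbins, H., Siegmund, D. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.
- Ward, R., Wu, X., Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
- Yaida, S. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.
- Zhang, W., Gao, W., Ye, Y., Udell, M. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L., Zhao, P. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.
- Zhuang, Z., Cutkosky, A., Orabona, F. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. *ICML*, 2019.
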